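# The Independence Number Governs Eager Cooperation in Contextual Bandits Only up to Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative contextual bandits, agents exchange observations over a network, and a network kernel relates their reward functions. Regret bounds for sharing raw observations depend on the clique cover number of the network, although the smaller independence number suffices for multi-armed problems. We ask how rich the kernel can be before the independence number stops describing the value of cooperation. For the product of a network kernel of rank $p$ and a linear action kernel in dimension $d$, we prove that Eager-KernelUCB attains the independence-number rate if and only if $pd\le2$. This decides a conjecture of Dubey and Pentland for every $p$ and $d$. The failure can also be total. For every $\eta>0$, there are a fixed dimension and arbitrarily large networks of $V$ agents with independence number at most $V^\eta$ on which every least-squares-based algorithm has per-agent regret $\Omega(\sqrt T)$, as if there were no communication. This happens even when all agents have the same reward function.

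## 1. Introduction

In a cooperative contextual bandit, each agent $v$ in a group $\mathcal V$ of $V$ agents repeatedly chooses an action $x_{v,t}$ from a decision set $\mathcal D_{v,t}$ and observes $y_{v,t}=f_v(x_{v,t})+\varepsilon_{v,t}$. Performance is measured by the *per-agent regret*
$$\widehat{\mathcal R}(T)=\frac1V\sum_{v\in\mathcal V}\sum_{t=1}^T\Big(\max_{x\in\mathcal D_{v,t}}f_v(x)-f_v(x_{v,t})\Big).$$
Observations travel at most $\gamma$ hops in a graph $\mathcal G$, so each agent hears its neighbors in the power graph $\mathcal G_\gamma$.

Dubey and Pentland (2020) model the functions $f_v$ with a product $K_z\odot K_x$ of a network kernel and an action kernel. They call the rank of the network Gram matrix the *heterogeneity*. Their algorithm Coop-KernelUCB keeps only the observations made within an agent's own clique. Its regret is $\widetilde{\mathcal O}(\sqrt{\bar\chi(\mathcal G_\gamma)T/V})$, where $\bar\chi$ is the clique cover number and kernel-dependent factors are suppressed. Their variant Eager-KernelUCB keeps every observation and does better in experiments. For the linear case, they conjecture that it satisfies
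$$\widehat{\mathcal R}(T)=\widetilde{\mathcal O}\Big(\sqrt{(\gamma+\alpha(\mathcal G_\gamma))\,T/V}\Big),\tag{1}$$
where $\alpha$ is the independence number.

The intuition for (1) is that among any $\alpha+1$ agents, two hear each other. Hearing an agent helps only if its data are relevant, however. In high dimension, neighbors can be given orthogonal problems. In fixed dimension, the features of many agents must crowd together, and one might expect relevance to be automatic. This leads to our question: *how much heterogeneity, and how many action dimensions, can the independence number tolerate?*

**Contributions.** Let $p$ bound the heterogeneity and let $d$ be the action dimension. We prove (1) for $pd\le2$, on every graph and for every $T\ge\gamma V$ (Theorem 1). We disprove it whenever $pd\ge3$ (Theorem 2). In particular, (1) fails for identical reward functions in dimension three, and for a common set of two arms with heterogeneity three.

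We then consider all algorithms that use received data through least-squares statistics. None of them attains (1) in dimension four. In a larger fixed dimension, they can gain only a constant factor from a network with $\alpha\le V^\eta$, at every horizon $T\ge V^\eta$ (Theorem 3). The bound (1) is then off by nearly $\sqrt V$, the entire possible benefit of cooperation.

## 2. Preliminaries

**Notation.** We write $\alpha=\alpha(\mathcal G_\gamma)$, and $N[v]$ for the neighborhood of $v$ in $\mathcal G_\gamma$, including $v$. Adjacency is written $u\sim v$. The first coordinate vector is $e_1$, and $\|x\|_M^2=x^\top Mx$. The notation $\widetilde{\mathcal O}$ hides arbitrary functions of $p$ and $d$, and powers of $\log(VT/\delta)$, where $\delta$ is the failure probability.

**Problem Setup.** The graph $\mathcal G$ is connected and $\gamma\ge1$. A network Gram matrix of rank at most $p$ is the Gram matrix of vectors $z_v\in\mathbb R^p$. With a linear action kernel on $\mathbb R^d$, the model is therefore
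$$f_v(x)=\langle\theta,z_v\otimes x\rangle,\qquad \|\theta\|,\ \|z_v\|,\ \|x\|\le1.$$
We call $z_v\otimes x$ a *feature* and $pd$ the *rank*. The $z_v$ are known and $\theta$ is unknown. Each noise term is $1$-sub-Gaussian and independent of the past and of the other noise terms.

Decision sets are compact and may depend on the past. Each agent sees only its own. The action and reward of agent $u$ in round $s$ can be used by $v\in N[u]$ from round $s+\max\{1,\operatorname{dist}(u,v)\}$ onward. Nothing else is transmitted.

**Eager-KernelUCB.** Let $\phi_{u,s}=z_u\otimes x_{u,s}$. Summing over all observations available to $v$ in round $t$, set
$$M_{v,t}=\lambda I+\sum\phi_{u,s}\phi_{u,s}^\top,\qquad \hat\theta_{v,t}=M_{v,t}^{-1}\sum\phi_{u,s}y_{u,s}.$$
The agent plays an action whose feature $\phi$ maximizes $\langle\hat\theta_{v,t},\phi\rangle+\beta\|\phi\|_{M_{v,t}^{-1}}$. This is the algorithm of Dubey and Pentland in primal form.

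## 3. The Rank Threshold

### 3.1 Rank at Most Two

Put $L=1+\lceil\log_2(1+VT)\rceil$. The upper bound rests on an elliptical potential lemma for graphs.

**Lemma 1 (Planar Variance Bound).** *Let $\phi_{v,t}\in\mathbb R^2$ have norm at most one, and let $A_{v,t}=I+\sum_{u\in N[v],\,s\le t}\phi_{u,s}\phi_{u,s}^\top$. Then*
$$\sum_{v\in\mathcal V}\sum_{t=1}^T\|\phi_{v,t}\|^2_{A_{v,t}^{-1}}\le113\,\alpha L^2.$$

**Theorem 1 (Regret in Rank Two).** *Let $pd\le2$, $\lambda=1$ and $\beta=1+\sqrt{2\ln(VT(1+VT)/\delta)}$. With probability at least $1-\delta$, Eager-KernelUCB satisfies*
$$\widehat{\mathcal R}(T)\le31\,\beta L\sqrt{\alpha T/V}+4\gamma L.$$

For $T\ge\gamma V$ we have $\gamma\le\sqrt{\gamma T/V}$, so this gives (1). Some condition on $T$ is necessary, because the first round alone can cost every agent a constant.

### 3.2 Isolating Features

The lower bounds use graphs in which every agent has a direction of uncertainty that its neighbors barely measure.

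**Definition 1 (Isolating System).** A *$D$-isolating system in $\mathbb R^r$* for a graph $\mathcal H$ consists of vectors $\phi_v,g_v\in\mathbb R^r$ such that, for every vertex $v$,
$$\langle\phi_v,g_v\rangle=1,\qquad\sum_{u\sim v}|\langle\phi_u,g_v\rangle|\le\tfrac18,$$
with the normalization $\|\phi_v\|\le1$, $\langle\phi_v,e_1\rangle=\frac12$ and $\|g_v\|\le D$.

To obtain a connected network $\mathcal G$ from $\mathcal H$, we add one agent who is adjacent to everyone and whose only feature is zero. This preserves the independence number, and the new agent's rewards are pure noise. All our lower bounds use such networks, with $\gamma=1$ and standard Gaussian noise.

**Lemma 2 (Regret under Isolation).** *Given a $D$-isolating system, let agent $v$ choose between the features $\pm\phi_v$ in every round, and let $\theta=e_1/\sqrt T$. If $T\ge\max\{2,\lambda D^2\}$, then Eager-KernelUCB, with any exploration parameters, has $\mathbb E\widehat{\mathcal R}(T)\ge c\sqrt T$ for an absolute constant $c>0$.*

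**Lemma 3 (Isolation in Ranks Three and Four).** *There are absolute constants $c,C>0$ such that each of the following exists for infinitely many $n$, with $D\le\exp(C\log^2n)$.*

*(a) An $n$-vertex graph with independence number at most $n^{0.9}$, and a $D$-isolating system for it in $\mathbb R^2\otimes\mathbb R^2$ of the form $\phi_v=z_v\otimes x_v$, with $\|z_v\|,\|x_v\|\le1$.*

*(b) An $n$-vertex graph with independence number at most $n^{1-c/\log\log n}$, and a $D$-isolating system for it in $\mathbb R^3$.*

**Remark 1 (Why Three).** In rank two, a feature is a point of a projective line, and $g_v$ vanishes at one other point. Sorting agents by the distance between these points reduces the problem to logarithmically many scalar problems. In rank three, $g_v$ vanishes on a whole line in a plane. That line can pass very close to $\phi_v$ and still meet neighbors at many different distances. In Lemma 3(b), each such scale costs an independent set a constant factor in density.

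**Theorem 2 (Failure from Rank Three).** *Fix $\lambda>0$ and $p,d$ with $pd\ge3$. There are arbitrarily large connected networks with $\gamma=1$ and*
$$\alpha\le V^{1-c/\log\log V}\quad(pd=3),\qquad\qquad\alpha\le V^{0.9}\quad(pd\ge4)$$
*that have the following property. For every $T\ge\exp(C\log^2V)$, there is an instance on which Eager-KernelUCB, with any exploration parameters, has $\mathbb E\widehat{\mathcal R}(T)\ge c\sqrt T$. Here $c,C>0$ are absolute constants.*

At $T=\lceil\exp(C\log^2V)\rceil$, the ratio $\sqrt{V/\alpha}$ outgrows every power of $\log(VT)$, so (1) fails in expectation. Taking $\delta=1/(VT)$ rules out its high-probability form too. Thus (1) holds throughout the range $T\ge\gamma V$ exactly when $pd\le2$.

## 4. Extensions

***Other Algorithms.*** A different regularizer or exploration rule does not remove the obstruction.

**Definition 2 (Sign-Blind Algorithm).** An algorithm is *sign-blind* if an agent's decisions are unchanged whenever a received observation $(x,y)$ is replaced by $(-x,-y)$.

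This includes every algorithm that uses a received observation only through $xx^\top$, $yx$, its sender and its time. Examples are UCB, greedy and Gaussian Thompson sampling rules, with any regularization and any weighting of senders. The algorithm may be randomized, and may know the graph, the horizon and the isolating system.

**Lemma 4 (Regret of Sign-Blind Algorithms).** *Suppose $\mathcal H$ has a $D$-isolating system in $\mathbb R^r$ and $T\ge(16rD)^2$. For every sign-blind algorithm, there is an instance with $p=1$, all $z_v=1$ and $d=r+1$ on which $\mathbb E\widehat{\mathcal R}(T)\ge\sqrt T/32$. Each agent has a fixed decision set $\{\pm x_v\}$.*

***Smaller Independence Numbers and Shorter Horizons.*** In a larger fixed dimension, both $\alpha$ and $D$ can be arbitrarily small powers of the network size.

**Lemma 5 (Isolation with Small Independence Number).** *For every integer $q\ge5$, there are a dimension $r$ and arbitrarily large $n$-vertex graphs with independence number $O(n^{5/q})$ that have an $O(n^{4/q})$-isolating system in $\mathbb R^r$. The dimension and the implied constants depend only on $q$.*

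**Theorem 3 (No Gain from Cooperation).** *For each row below, there are arbitrarily large connected networks with $\gamma=1$ and the stated independence number that have the following property. For every stated horizon and every sign-blind algorithm, some instance with identical reward functions has $\mathbb E\widehat{\mathcal R}(T)\ge\sqrt T/32$.*

| Dimension | Independence number | Horizon |
|---|---|---|
| $4$ | $\le V^{1-c/\log\log V}$ | $T\ge\exp(C\log^2V)$ |
| $5$ | $\le V^{0.9}$ | $T\ge\exp(C\log^2V)$ |
| $d(\eta)$, for any fixed $\eta>0$ | $\le V^\eta$ | $T\ge V^\eta$ |

**Remark 2 (Tightness).** On these instances, an agent who ignores all messages and plays greedily has expected regret $O(\sqrt T)$. The lower bound therefore has the right order. It is also consistent with the clique cover bound. On a clique of $\mathcal H$, the matrix $(\langle\phi_u,g_v\rangle)$ is strictly diagonally dominant and has rank at most $r$. Cliques thus have at most $r$ vertices, and $\bar\chi\ge(V-1)/r$.

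## 5. Discussion and Related Work

***Cooperative Bandits.*** Dubey and Pentland (2020) obtain an independence-number bound by imitation when both the reward function and the decision set are common to all agents. Zerefa et al. (2024) analyze Gaussian process Thompson sampling with all neighbors' data, and their average regret bound uses the clique cover number. Amani et al. (2022) confine the effect of the graph to an additive term for stochastic contexts, but their protocol spreads information through the entire network. Our lower bounds do not apply to such relaying, or to algorithms that encode messages in the signs of their actions.

***Independence Numbers in Online Learning.*** The independence number governs feedback graphs (Alon et al., 2017) and appears in cooperative nonstochastic bandits (Cesa-Bianchi et al., 2019). Lemma 6 below is a version of the standard scalar inequality in this literature, proved by layering as in Lykouris et al. (2020). The reduction from the plane to that inequality is the new step in Lemma 1. Wen et al. (2024) show that contexts can replace $\alpha$ by the maximum acyclic subgraph number. That effect is different from ours, since the two parameters agree on undirected graphs.

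***Geometric Graphs.*** An isolating system is an approximate, norm-bounded form of the matrices in the rank bound of Haemers (1979), applied to the complement graph. Exact orthogonality graphs with small independence ratio are classical in growing dimension (Frankl and Rödl, 1987). Theorems 2 and 3 need the dimension to stay fixed.

Lemmas 3(a) and 5 use approximate distance graphs of indefinite quadratic forms. Davies (2023) showed that the exact graphs have infinite chromatic number, and gave a Fourier bound based on the lines contained in a hyperboloid. Lemma 7 uses a continuous, higher-dimensional form of that idea. Graphs on point-line pairs appear in Suk and Tomon (2020), and the multiscale view of such pairs in Cohen et al. (2024) suggested Lemma 3(b). Lemma 5 also uses randomized graph products (Berman and Schnitger, 1992) and the container argument of Kleitman and Winston (1982).

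## 6. Conclusion

The independence number describes eager cooperation up to rank two and no further. In higher fixed dimension, a network with very small independence number can be useless to every sign-blind algorithm. Two questions remain open. We do not know whether the gap in rank three can be a fixed power of $V$ at a polynomial horizon. We also do not know whether some other sign-blind algorithm attains (1) in rank three.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
- Amani, S., Lattimore, T., György, A., and Yang, L. F. Distributed contextual linear bandits with minimax optimal communication cost. arXiv:2205.13170, 2022.
- Berman, P. and Schnitger, G. On the complexity of approximating the independent set problem. *Inform. and Comput.*, 1992.
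- Cesa-Bianchi, N., Gentile, C., and Mansour, Y. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- Cohen, A., Pohoata, C., and Zakharov, D. Lower bounds for incidences. arXiv preprint, 2024.
- Davies, J. Chromatic number of spacetime. arXiv:2308.16885, 2023.
- Dubey, A. and Pentland, A. Kernel methods for cooperative multi-agent contextual bandits. *ICML*, 2020.
- Frankl, P. and Rödl, V. Forbidden intersections. *Trans. Amer. Math. Soc.*, 1987.
- Haemers, W. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.
- Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- Lykouris, T., Tardos, É., and Wali, D. Feedback graph regret bounds for Thompson sampling and UCB. *ALT*, 2020.
- Suk, A. and Tomon, I. Hasse diagrams with large chromatic number. arXiv:2001.09901, 2020.
- Wen, Y., Han, Y., and Zhou, Z. Stochastic contextual bandits with graph feedback: from independence number to MAS number. arXiv:2402.18591, 2024.
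- Zerefa, S., Ren, Z., Ma, H., and Li, N. Distributed Thompson sampling under constrained communication. arXiv:2410.15543, 2024.

## A. Regret Bound for Eager-KernelUCB

We use one existing result.

**Theorem 4 (Abbasi-Yadkori et al., 2011, Theorem 2).** *Consider ridge regression with $\lambda=1$, predictable features, conditionally $1$-sub-Gaussian noise and $\|\theta\|\le1$. Let $M$ be the regularized design matrix. With probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|_M\le1+\sqrt{2\ln(\det(M)^{1/2}/\delta)}.$$

For an index $i=(v,t)$, put $S_i=\{(u,s):u\in N[v],\ s\le t\}$. Note that $i\in S_i$.

**Lemma 6 (Scalar Variance Bound).** *If $w_i\in[0,1]$ and $W_i=1+\sum_{j\in S_i}w_j$, then $\sum_iw_i/W_i\le2\alpha L$.*

*Proof.* Each $W_i$ lies in one of at most $L$ intervals $[2^k,2^{k+1})$. Among the indices belonging to one interval, pick an index $i$ with the latest round, delete all members of $S_i$, and repeat. The agents picked are distinct and pairwise nonadjacent in $\mathcal G_\gamma$, so there are at most $\alpha$ steps. Each step deletes weight less than $2^{k+1}$. The interval therefore contributes at most $2\alpha$. ∎

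### A.1 Proof of Lemma 1

Let $\ell_i=\phi_i^\top A_i^{-1}\phi_i$. Discard the zero features, and split the rest into two classes according to which coordinate is larger in absolute value, breaking ties arbitrarily. By symmetry, consider the class in which
$$\phi_i=\pm\sqrt{w_i}\,(1,a_i),\qquad |a_i|\le1,\quad 0<w_i\le1.$$
Let $g_i$ be the multiple of $A_i^{-1}\phi_i$ with $\langle g_i,(1,a_i)\rangle=1$, and let $s_i$ be its second coordinate. Then
$$\ell_i=\frac{w_i}{g_i^\top A_ig_i},\qquad\langle g_i,(1,a)\rangle=1+s_i(a-a_i),\qquad\|g_i\|^2\ge\max\{\tfrac12,s_i^2\}.$$
Indices with $|s_i|>VT$ contribute at most $1$ in total over both classes. For each remaining index, let $k_i\ge0$ be the least integer with $|s_i|\le2^{k_i}$. Give $i$ the color
$$\big(k_i,\ \lfloor2^{k_i+1}a_i\rfloor\bmod7\big).$$
With separate colors for the two classes, there are at most $14L$ colors.

Suppose $i$ and $j$ have the same color, with $k_i=k_j=k$. If the two floors are equal, then $|s_i(a_j-a_i)|\le\frac12$. Otherwise $|a_j-a_i|>3\cdot2^{-k}$. This forces $k\ge1$, so $|s_i|>2^{k-1}$ and $|s_i(a_j-a_i)|>\frac32$. In both cases $|\langle g_i,(1,a_j)\rangle|\ge\frac12$. Consequently,
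$$g_i^\top A_ig_i\ge\frac14\Big(1+\sum_{j\in S_i,\ j\text{ colored like }i}w_j\Big).$$
Apply Lemma 6 with the weights outside one color set to zero. That color contributes at most $8\alpha L$, and so the total is at most $1+112\alpha L^2$. ∎

### A.2 Proof of Theorem 1

Embed the features in $\mathbb R^2$. For each $(v,t)$, the available observations have a deterministic index set. Apply Theorem 4 to them in chronological order, with failure probability $\delta/(VT)$. Since $\det M_{v,t}\le(1+VT)^2$, with probability at least $1-\delta$ we have $\|\hat\theta_{v,t}-\theta\|_{M_{v,t}}\le\beta$ for all $v,t$. On this event, optimism bounds the regret at $(v,t)$ by $2\beta\|\phi_{v,t}\|_{M_{v,t}^{-1}}$.

Set $A_{v,t}=I$ for $t\le0$, so that $M_{v,t}\succeq A_{v,t-\gamma}$. Call $(v,t)$ *good* if $\det A_{v,t}\le2\det A_{v,t-\gamma}$. The eigenvalues of $A_{v,t-\gamma}^{-1}A_{v,t}$ are all at least one, so a good pair satisfies $A_{v,t}\preceq2A_{v,t-\gamma}\preceq2M_{v,t}$. By Cauchy–Schwarz and Lemma 1, the good pairs have total regret at most
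$$2\beta\sqrt{2VT\cdot113\,\alpha L^2}\le31\,\beta L\sqrt{\alpha VT}.$$
For each agent, telescoping gives
$$\sum_{t=1}^T\log_2\frac{\det A_{v,t}}{\det A_{v,t-\gamma}}\le\gamma\log_2\det A_{v,T}\le2\gamma L.$$
The agent thus has at most $2\gamma L$ rounds that are not good, each with regret at most $2$. Adding the two contributions and dividing by $V$ proves the theorem. ∎

## B. Regret Lower Bounds

In both reductions, an agent chooses a sign and plays that sign times a fixed vector. Its *corrected reward* is the observed reward times the chosen sign. The noise is symmetric and independent of the sign. For a fixed instance, the corrected rewards are therefore independent Gaussians of variance one, and their means do not depend on the algorithm.

### B.1 Proof of Lemma 2

Fix a vertex $v$ of $\mathcal H$ and a round with $t-1\ge T/2$. The matrix $M=M_{v,t}$ is deterministic. Both actions receive the same bonus, so the agent plays the sign of $X=\langle\phi_v,\hat\theta_{v,t}\rangle$. The positive sign is optimal, and a mistake costs $1/\sqrt T$.

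Let $\ell=\phi_v^\top M^{-1}\phi_v$. Isolation gives
$$g_v^\top Mg_v\le\lambda D^2+T(1+\tfrac1{64})\le3T,$$
so $\ell\ge1/(3T)$ by Cauchy–Schwarz. The variable $X$ is Gaussian. Each of the agent's own $t-1$ corrected rewards enters it with coefficient $\ell$, so its standard deviation is at least $\ell\sqrt{T/2}$. Since $D\ge1$, we have $\lambda\le T$, and
$$\mathbb EX=\langle\phi_v,\theta\rangle-\lambda\phi_v^\top M^{-1}\theta\le\frac1{2\sqrt T}+\sqrt{\lambda\ell/T}\le\frac1{2\sqrt T}+\sqrt\ell.$$
The mean is therefore at most $3/\sqrt2+\sqrt6<5$ standard deviations, and a mistake has probability at least $\Phi(-5)$, where $\Phi$ is the standard normal distribution function. This applies to at least $T/3$ rounds and at least half of the agents. ∎

### B.2 Proof of Theorem 2

For $pd=3$ use Lemma 3(b), with $r=3$. For $pd\ge4$ use Lemma 3(a), with $r=4$. Padding with zeros where needed, we realize the features $\pm\phi_v$ as follows.

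- If $d\ge r$, take $z_v=e_1$ and $\mathcal D_{v,t}=\{\pm\phi_v\}$.
- If $p\ge r$, take $z_v=\phi_v$ and $\mathcal D_{v,t}=\{\pm e_1\}$.
- Otherwise $p,d\ge2$, and we use the factorization in Lemma 3(a).

After enlarging $C$, Lemma 2 applies once $V$ is large in terms of $\lambda$. ∎

### B.3 Proof of Lemma 4

Put $\Delta=1/(4\sqrt T)$. Draw $\vartheta$ uniformly from $[-\frac1{4\sqrt r},\frac1{4\sqrt r}]^r$, and draw each $\mu_u$ uniformly from $[-\Delta,\Delta]$, all independently. Define
$$\theta=(\vartheta,\tfrac12),\qquad x_u=\big(\tfrac12\phi_u,\ 2\mu_u-\langle\phi_u,\vartheta\rangle\big),\qquad\mathcal D_{u,t}=\{\pm x_u\}.$$
These vectors have norm at most one, and $\langle\theta,x_u\rangle=\mu_u$.

Fix a vertex $v$ of $\mathcal H$. Let $\mathcal I$ consist of the vectors $x_u$ and all $T$ corrected rewards of $u$, for $u=v$ and for all neighbors $u$ of $v$ in $\mathcal H$. By sign-blindness, the decisions of $v$ are functions of $\mathcal I$ and independent randomness. We compare the laws of $\mathcal I$ given $\mu_v=\mu$ and given $\mu_v=-\mu$.

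Condition on $\mu_v=\mu$ and make the substitution
$$\vartheta\mapsto\vartheta-4\mu g_v,\qquad\mu_u\mapsto\mu_u-2\mu\langle\phi_u,g_v\rangle\quad(u=v\text{ or }u\sim v).$$
This preserves every $x_u$ in $\mathcal I$ and sends $\mu_v$ to $-\mu$. Shifting the uniform law on an interval of length $b$ by $a$ changes it by at most $|a|/b$ in total variation. The law of $(\vartheta,(\mu_u)_{u\sim v})$ therefore changes by at most
$$8\Delta\sqrt r\,\|g_v\|_1+\sum_{u\sim v}|\langle\phi_u,g_v\rangle|\le\frac{2rD}{\sqrt T}+\frac18\le\frac14.$$
The mean vector of the corrected rewards moves by at most $2\Delta\sqrt T\cdot\frac98=\frac9{16}$ in Euclidean norm. This changes their Gaussian law by at most $\frac9{16\sqrt{2\pi}}<\frac14$ in total variation.

By the triangle inequality, the two laws of $\mathcal I$ are within total variation $\frac12$. Given $|\mu_v|$, the agent thus chooses the wrong sign with probability at least $\frac14$ in every round. Its expected regret is at least $\frac T4\,\mathbb E[2|\mu_v|]=\sqrt T/16$. At least half of the agents are vertices of $\mathcal H$, so some realization of the instance has the claimed regret. ∎

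### B.4 Proof of Theorem 3

Apply Lemma 4 to Lemmas 3(b), 3(a) and 5, respectively. In the last case, take $q\ge5$ with $q>8/\eta$. Both the independence number and $(16rD)^2$ are then at most $V^\eta$ for large $V$. ∎

## C. Construction of Isolating Systems

We first record a normalization. Suppose vectors $\psi_v=(1,\psi_v')$ and $g_v$ satisfy the two displayed conditions of Definition 1, and $\|\psi_v'\|\le\Lambda$ with $\Lambda\ge1$. Set $\phi_v=(\frac12,\psi_v'/(2\Lambda))$, and apply the inverse diagonal map to $g_v$. This gives an isolating system and multiplies $\|g_v\|$ by at most $2\Lambda$.

For a polynomial $a$ in a variable $\tau$, write $a_i$ for the coefficient of $\tau^i$, and put $a_{<i}=\sum_{l<i}a_l\tau^l$. Entropy is denoted by $H$ and uses natural logarithms.

### C.1 Proof of Lemma 3(a)

**The graph.** The vertices are the $n=4^m$ pairs $(a,b)$ of polynomials of degree less than $m$ with coefficients in $\{0,1\}$. For $u=(a,b)$ and $v=(a',b')$, put
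$$P(u,v)=\tau^{m-1}-(a-a')(b-b').$$
Join $u$ and $v$ when $\tau^m$ divides $P(u,v)$.

**Isolation.** The absolute values of the coefficients of $P(u,v)$ sum to at most $4m^3$. Evaluate all polynomials at $\tau=1/(32m^3n)$. Then $P(u,v)/\tau^{m-1}$ equals $1$ for $u=v$, and has absolute value at most $1/(8n)$ for $u\sim v$. For fixed $v$, it is a linear function of
$$\phi_u=\tfrac1{\sqrt2}\big(1,\tfrac12a(\tau)\big)\otimes\tfrac1{\sqrt2}\big(1,\tfrac12b(\tau)\big).$$
Both factors have norm at most one. The coefficient vector $g_v$ of this linear function has norm $O(\tau^{-m})=\exp(O(\log^2n))$.

**Independence number.** Let $(a,b)$ be uniform on an independent set $I$, and let $i+j=m-1$. Two vertices with the same $(a_{<i},b_{<j})$ are adjacent if their values of $(a_i,b_j)$ are $(0,0)$ and $(1,1)$. Hence
$$\ln3\ge H(a_i,b_j\mid a_{<i},b_{<j})\ge H(a_i\mid a_{<i},b)+H(b_j\mid b_{<j},a).$$
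Summing over $i$ and using the chain rule,
$$m\ln3\ge H(a\mid b)+H(b\mid a)\ge2\ln|I|-2m\ln2.$$
Thus $|I|\le(2\sqrt3)^m\le n^{0.9}$. ∎

### C.2 Proof of Lemma 3(b)

**The graph.** The vertices are triples $(a,b,c)$ of polynomials of degree less than $m$, with coefficients in $\{0,1,2\}$, $\{0,1\}$ and $\{0,\dots,m^2-1\}$, respectively. There are $n=(6m^2)^m$ of them. For $u=(a,b,c)$ and $v=(a',b',c')$, put
$$P(u,v)=\tau^{m-1}-\big[c-c'-b'(a-a')\big].$$
Join $u$ and $v$ when $\tau^m$ divides both $P(u,v)$ and $P(v,u)$. Geometrically, a vertex is a point $(a,c)$ together with a line of slope $b$ passing just above it. Two vertices are adjacent when each point nearly lies on the other's line.

**Isolation.** The absolute values of the coefficients of $P(u,v)$ again sum to at most $4m^3$. Evaluate at $\tau=1/(32m^3n)$. As before, $P(u,v)/\tau^{m-1}$ is $1$ on the diagonal and at most $1/(8n)$ in absolute value on edges. For fixed $v$, it is linear in $\psi_u=(1,a(\tau),c(\tau))$. After normalization, $D=m^{O(1)}\tau^{-m}=\exp(O(\log^2n))$.

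**Choosing a scale.** Let $Q=(m+1)^2$. Every coefficient of $P(u,v)$ has absolute value at most $m^2+2m<Q$. Adjacency can therefore be tested in the ring $(\mathbb Z/Q\mathbb Z)[\tau]/(\tau^m)$, in which we now compute.

Let $(a,b,c)$ be uniform on an independent set $I$. Put $\kappa=\ln((6Q)^m/|I|)$ and $\bar c=c-ab$. The pair $(b,\bar c)$ takes at most $(2Q)^m$ values, and $(a,c)$ takes at most $(3Q)^m$. Hence
$$H(a\mid b,\bar c)\ge m\ln3-\kappa,\qquad H(b\mid a,c)\ge m\ln2-\kappa.$$
By the chain rule, there are $i,j\ge0$ with $i+j=m-1$ such that
$$\kappa_1=\ln3-H(a_i\mid a_{<i},b,\bar c),\qquad\kappa_2=\ln2-H(b_j\mid b_{<j},a,c)$$
satisfy $\kappa_1+\kappa_2\le2\kappa/m$.

**Local coordinates.** Define
$$w=c-b_{<j}(a-a_{<i})=\bar c+a_{<i}b+a_ib_j\tau^{m-1}.$$
The second equality holds because $(a-a_{<i})(b-b_{<j})=a_ib_j\tau^{m-1}$ in our ring. Put $Z=(a_{<i},b_{<j},w_{<m-1})$ and $h=w_{m-1}$. Call $(Z,a_i,b_j,h)$ the *state* of a vertex, and let $\pi$ be its law. The two expressions for $w$ show that

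- $(Z,b_j,h-a_ib_j)$ is a function of $(a_{<i},b,\bar c)$;
- $(Z,a_i,h)$ is a function of $(b_{<j},a,c)$.

Obtain $\pi_1$ from $\pi$ by resampling $a_i$ uniformly while holding $(Z,b_j,h-a_ib_j)$ fixed. Obtain $\pi_2$ by resampling $b_j$ uniformly while holding $(Z,a_i,h)$ fixed. Since conditioning reduces entropy,
$$\mathrm{KL}(\pi\|\pi_1)=\ln3-H(a_i\mid Z,b_j,h-a_ib_j)\le\kappa_1,$$
and likewise $\mathrm{KL}(\pi\|\pi_2)\le\kappa_2$. Pinsker's inequality gives
$$\epsilon:=\|\pi-\pi_1\|_1+\|\pi-\pi_2\|_1\le\sqrt{2\kappa_1}+\sqrt{2\kappa_2}\le\sqrt{8\kappa/m}.\tag{2}$$

**Using independence.** For two vertices $u,v$ with the same $Z$, the definition of $w$ gives
$$P(u,v)=\tau^{m-1}\big[1-(h-h')+b_j'(a_i-a_i')\big].$$
For each $(Z,h)$, consider the four states
$$s_0=(Z,0,0,h),\quad s_1=(Z,1,0,h),\quad s_2=(Z,1,1,h),\quad s_3=(Z,2,1,h+1).$$
The bracket vanishes for the pair $s_0,s_3$ in both orders. Vertices in these two states are therefore adjacent, so one of $\pi(s_0)$ and $\pi(s_3)$ is zero. Moreover,
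$$\pi_1(s_0)=\pi_1(s_1),\qquad\pi_2(s_1)=\pi_2(s_2),\qquad\pi_1(s_2)=\pi_1(s_3).$$
It follows that
$$\pi(s_0)+\pi(s_3)=|\pi(s_0)-\pi(s_3)|\le\sum_{l=0}^3|\pi(s_l)-\pi_1(s_l)|+\sum_{l=1}^2|\pi(s_l)-\pi_2(s_l)|.$$
The quadruples for different $(Z,h)$ are disjoint. Summing over them shows that the event $(a_i,b_j)\in\{(0,0),(2,1)\}$ has probability at most $\epsilon$ under $\pi$.

Under $\pi_1$ this event has probability exactly $\frac13$, so under $\pi$ it has probability at least $\frac13-\frac\epsilon2$. Thus $\epsilon\ge\frac29$, and (2) yields $\kappa\ge m/162$. Finally,
$$|I|\le e^{-m/162}(6Q)^m\le e^{2-m/162}\,n.$$
Since $m=\Theta(\log n/\log\log n)$, the claim follows. ∎

### C.3 Proof of Lemma 5

Constants in this subsection depend only on $q$, and $s>0$ is sufficiently small. Put $k=q^2+1$ and $\Omega=[0,1]^{2k+1}$. For $\zeta\in\mathbb R^{k+1}$ and $w\in\mathbb R^k$, let $\mathcal Q(\zeta,w)=\|\zeta\|^2-\|w\|^2$, and define
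$$P(\omega,\omega')=1-\mathcal Q(\omega-\omega')/s^2.$$
Call $\omega$ and $\omega'$ *linked* if $|P(\omega,\omega')|\le\epsilon:=s^{q^2}$. This relation is symmetric, and no point is linked to itself. For subsets of Euclidean space, $|\cdot|$ denotes Lebesgue measure.

**Lemma 7 (Many Linked Pairs).** *There are $C_1,c_1>0$ such that, in every measurable $S\subseteq\Omega$ with $|S|\ge\rho:=C_1s^{q^2}$, the linked pairs have measure at least $\nu:=c_1s^{4q^2+2}$.*

*Proof.* Draw independently $w\sim\mathcal N(0,I_k)$, a Haar-distributed orthogonal matrix $O$ of order $k+1$, and $\sigma$ uniform on $[(1-\epsilon)s^2,s^2]$. Set
$$Y=(\zeta,w),\qquad\zeta=O(w,\sqrt\sigma).$$
Then $\mathcal Q(Y)=\sigma$, so $\omega$ and $\omega+Y$ are always linked.

Given $w$, the law of $\zeta$ is rotation invariant, $\|\zeta\|^2$ is uniform on an interval of length $\epsilon s^2$, and $\|\zeta\|\ge s/2$. On its support, the conditional density is a constant times $1/(\epsilon s^2\|\zeta\|^{k-1})$. Hence $Y$ has density at most $Cs^{-2q^2-2}$.

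Let $\xi=(\xi_1,\xi_2)\in\mathbb R^{k+1}\times\mathbb R^k$, let $R=\|\xi_1\|$, and let $U$ be uniform on the unit sphere of $\mathbb R^{k+1}$. Integrating over $w$ shows that the characteristic function of $Y$ is
$$\varphi(\xi)=\mathbb E\Big[e^{-\|\xi_2+R(U_1,\dots,U_k)\|^2/2}\cos\big(\sqrt\sigma RU_{k+1}\big)\Big].$$
Thus $\varphi\ge c$ for $\|\xi\|\le1$, and $\varphi\ge0$ for $\|\xi\|\le1/s$.

We also have $|\varphi(\xi)|\le C\|\xi\|^{-(k-1)}$. If $\|\xi_2\|\ge2R$, the exponential factor is at most $e^{-\|\xi\|^2/18}$. Otherwise $R\ge\|\xi\|/3$. The vector $(U_1,\dots,U_{k-1})$ is uniform on the unit ball of $\mathbb R^{k-1}$, so integrating the Gaussian factor in these coordinates gives at most $CR^{-(k-1)}$.

Since $S\subseteq\Omega$, we have $|\widehat{1_S}|\ge|S|/2$ on a fixed ball around the origin. Plancherel's theorem now gives
$$\mathbb E\,|S\cap(S-Y)|=(2\pi)^{-(2k+1)}\int|\widehat{1_S}|^2\varphi\ \ge\ c|S|^2-Cs^{k-1}|S|.$$
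Since $k-1=q^2$, this is at least $c\rho^2/2$ when $C_1$ is large. Dividing by the bound on the density of $Y$ proves the lemma. ∎

**The graph.** Draw $n=\lfloor\rho^{-q}\rfloor=\Theta(s^{-q^3})$ independent uniform points $\omega_v=(\omega_v^1,\dots,\omega_v^q)$ of $\Omega^q$. Join $u$ and $v$ if $\omega_u^l$ and $\omega_v^l$ are linked for some $l$.

**Isolation.** The polynomial
$$G_v(\omega)=\prod_{l=1}^qP(\omega^l,\omega_v^l)^{2q}$$
has degree at most $4q^2$ in $q(2k+1)$ variables, and its coefficients are $O(s^{-4q^2})$. It satisfies $G_v(\omega_v)=1$. Since $|P|\le Cs^{-2}$ on $\Omega^2$,
$$\sum_{u\sim v}|G_v(\omega_u)|\le Cn\,\epsilon^{2q}s^{-4q^2}=O\big(s^{q^3-4q^2}\big).$$
As $q\ge5$, this is at most $\frac18$ for small $s$. Let $\psi_u$ list the monomials of degree at most $4q^2$ evaluated at $\omega_u$, starting with $1$, and let $g_v$ list the coefficients of $G_v$. After normalization, this is an isolating system whose dimension depends only on $q$, with $D=O(s^{-4q^2})=O(n^{4/q})$.

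**Independence number.** For a finite set $F\subset\Omega$, let $S(F)$ be the set of points of $\Omega$ linked to no point of $F$. Let $\mathcal C(F)$ consist of those points of $S(F)$ whose linked points in $S(F)$ have measure less than $\nu$. The linked pairs in $\mathcal C(F)$ have measure less than $\nu$, so $|\mathcal C(F)|<\rho$ by Lemma 7.

Fix an independent set $I$ and a coordinate $l$. Start with $F_l=\emptyset$. While some $\omega_v^l$ with $v\in I$ lies outside $\mathcal C(F_l)$, add it to $F_l$. By independence, this point lies in $S(F_l)$, so adding it reduces $|S(F_l)|$ by at least $\nu$. The process stops within $1/\nu$ steps. Doing this for every $l$, we find that all points $\omega_v$ with $v\in I$ lie in
$$\mathcal C(F_1)\times\dots\times\mathcal C(F_q),$$
a set of measure at most $\rho^q\le1/n$.

Put $b=q\lfloor1/\nu\rfloor$. There are at most $(n+1)^b$ ways to choose the vertices that specify $F_1,\dots,F_q$. Fix one choice and condition on the points of those vertices. The probability that at least $j$ other points fall in the product set is at most $\binom njn^{-j}\le1/j!$.

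Take $j=4+\lceil b\log_2(n+1)\rceil$, so that $j!>2^j>(n+1)^b$. By a union bound, there is a sample in which every independent set has size at most
$$b+j=O\big(s^{-4q^2-2}\log n\big)=O(n^{5/q}).$$
Letting $s\to0$ gives arbitrarily large graphs. ∎
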